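# What Will the Learned Incentives Earn? Class-Free Reward Bounds from Counterfactual Strata

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Platforms often use one log both to learn an incentive policy and to report its reward. For $N$ user-item pairs divided into five counterfactual strata, Li et al. (KDD 2023) bound that reward from below with a penalty of order $\sqrt{\log|\Pi|/N}$, where $\Pi$ is the policy class. However, this penalty does not vanish for rich classes. In this paper, we remove the dependence on $\Pi$, for every population and every sample size. We first show that if each record is masked with probability $\delta$ before training, the reward of any learned policy has an explicit doubly robust $(1-\eta)$ lower bound with penalty $O(\sqrt{\log(1/\eta)/(\delta N)})$. Masking multiplies the regret bound by only $1/(1-\delta)$, and the penalty has optimal order at high confidence. Then, we show that without masking, every learner still admits a bound with penalty $O(\eta^{-1/2}N^{-1/12})$. Finally, we prove that both results fail once a sixth stratum is allowed, although the previous bound remains true.

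## CCS CONCEPTS

• **Information systems** → **Recommender systems**.

## KEYWORDS

Counterfactual strata, Policy learning, Post-selection inference.

## 1 INTRODUCTION

A coupon earns money when it causes a purchase, and loses money when the user would have bought anyway. Li et al. [12] capture this with the five strata in Table 1. They identify the probability of each stratum, construct doubly robust estimators, and maximize the estimated reward under a budget. Their main guarantee, Theorem 4.1, bounds the true reward of the learned policy by its estimated reward minus a penalty.

However, the penalty pays for every policy that the learner could have chosen. If $\Pi$ contains all allocations within a fixed budget, $\log|\Pi|$ is proportional to $N$ and the penalty is constant. Refinements based on variance or VC dimension [3, 9, 10, 15] also retain a complexity term. This leads to the question, "Can the reward of a learned policy be bounded accurately, however rich the class is?"

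We show that it can. Since all five strata are identified, every function of a pair's stratum has an unbiased estimator. This includes the probability that the pair shows the learner a given record, which is what is needed to undo the effect of selection. Table 2 compares the resulting bounds.

**Table 1: The five strata and the records $(T,C,Y)$ they produce.**

| Stratum $s$ | Description | Treated record $o_1(s)$ | Control record $o_0(s)$ | Reward $r_i(s)$ |
|---|---|---|---|---|
| 0000 | Never Buyer | 100 | 000 | $0$ |
| 0011 | Never Taker | 101 | 001 | $0$ |
| 0100 | Coupon Taker | 110 | 000 | $0$ (coupon), $-c_i$ (cash) |
| 0101 | Coupon Buyer | 111 | 000 | $1$ |
| 0111 | Always Buyer | 111 | 001 | $-c_i$ |

**Table 2: Penalties at confidence $1-\eta$, for fixed budget and overlap.**

| Result | Learned policy | Order of penalty |
|---|---|---|
| Li et al. [12] | Member of a finite class $\Pi$ | $\sqrt{\log(\lvert\Pi\rvert/\eta)/N}$ |
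| Theorem 3.2 | Any function of the masked log | $\sqrt{\log(1/\eta)/(\delta N)}$ |
| Theorem 4.1 | Any function of the log | $\eta^{-1/2}N^{-1/12}$ |

This paper makes three contributions.

- We give a class-free reward bound at the parametric rate for any learner trained on a lightly masked log. It takes linear time to compute.
- We give a class-free bound without masking, which applies to the unmodified learner of [12].
- We prove a matching lower bound for the first result, and show that both results depend on the five-strata structure.

## 2 PRELIMINARIES AND DISCUSSIONS

### 2.1 Problem Setup

Index the user-item pairs by $i=1,\dots,N$. Let $T_i$, $C_i$ and $Y_i$ indicate release, collection and purchase. Pair $i$ has a known cost $c_i\in(0,1)$ and an unknown stratum $S_i=(C_i(0),C_i(1),Y_i(0),Y_i(1))$ from Table 1. The *log* $O$ consists of the records $O_i=o_{T_i}(S_i)$, each of which takes one of six values.

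We use the probability model of the proofs in [12]. Features and strata are fixed, and the $T_i$ are independent Bernoulli variables with means $e_i$. A policy is a vector $\pi\in[0,1]^N$. It is *feasible* if $\sum_i\pi_i\le\epsilon N$, where $\epsilon\le1$ is the budget. Its reward on this population is

$$R(\pi)=\frac1N\sum_i\pi_i\,r_i(S_i).$$

### 2.2 Counterfactual Strata Estimation

The identification formulas of [12] can be written as

$$\mathbb I(S=s)=a_s(o_0(S))+a_s(o_1(S)).\tag{1}$$

Here $a_s(o)=\mathbb I(o=o_1(s))$ for the first three strata, and

$$a_{0101}(o)=\mathbb I(o\in\{101,111\})-\mathbb I(o=001),\qquad a_{0111}(o)=\mathbb I(o=001)-\mathbb I(o=101).$$

Let $\hat e_i\in[\kappa,1-\kappa]$ be given propensities, and let $\hat\mu_{i,s,t}\in[-1,1]$ impute $a_s(o_t(S_i))$. For a record $o$ with first digit $t$, the counterfactual doubly robust (CF-DR) estimator is

$$\hat p_{i,s}(o)=\hat\mu_{i,s,0}+\hat\mu_{i,s,1}+\frac{a_s(o)-\hat\mu_{i,s,t}}{t\hat e_i+(1-t)(1-\hat e_i)}.$$

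As in [12], the propensity is *accurate* if $\hat e_i=e_i$, and then $\mathbb E\,\hat p_{i,s}(O_i)=\mathbb I(S_i=s)$. The imputed outcomes are *accurate* if they equal the values they impute, and then $\hat p_{i,s}(O_i)=\mathbb I(S_i=s)$.

Let $b\ge1$ be a constant with $\sum_s|\hat p_{i,s}(o)|\le b$ for all $i$ and $o$. One can always take $b=15/\kappa$.

### 2.3 Previous Reward Bound

Let $\hat r_i(o)=\sum_s r_i(s)\hat p_{i,s}(o)$ and $\hat R(\pi)=N^{-1}\sum_i\pi_i\hat r_i(O_i)$. Let $\pi^\dagger$ maximize $\hat R$ over a finite class $\Pi$ of feasible policies. Theorem 4.1 of [12] gives, with probability at least $1-\eta$,

$$R(\pi^\dagger)\ge\hat R(\pi^\dagger)-b\sqrt{\frac{2\epsilon\log(2|\Pi|/\eta)}{N}}.\tag{2}$$

We have made two adjustments. We bound $\sum_i\pi_i^2$ by $\epsilon N$. We also use $[-b,b]$ as the range of the scores, because inverse weighting can take them outside the range $[-c_i,1]$ used in [12].

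## 3 PROPOSED METHODS

### 3.1 Limitations of Data Splitting

If the target were the mean reward in an infinite population, a holdout set would remove $\log|\Pi|$. Here it does not, because $R(\pi)$ includes the training pairs, on which the policy is overfitted. Cross-fitting avoids this by applying different policies to different folds, but the combined allocation need not belong to $\Pi$. Theorem 5.2 will show that an argument using only independent, bounded and unbiased scores cannot overcome this difficulty.

### 3.2 Counterfactual Identification After Selection

Fix $0<\delta\le1/2$. Independently for each pair, with probability $\delta$, replace its record by a uniform draw from the six possible records [19]. This gives the *masked log* $\tilde O$, with transition probabilities

$$K(y\mid o)=(1-\delta)\mathbb I(y=o)+\delta/6.$$

The learner receives $\tilde O$ and is not told which records were replaced. When the propensity is accurate, a pair in stratum $s$ shows the record $y$ with probability

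$$q_{i,s}(y)=\hat e_iK(y\mid o_1(s))+(1-\hat e_i)K(y\mid o_0(s)).$$

Let $\bar r_i$ be the imputed reward $\sum_s r_i(s)(\hat\mu_{i,s,0}+\hat\mu_{i,s,1})$, clipped to $[-1,1]$. We propose the **C**ounter**F**actual **P**ost-**S**election (**CF-PS**) estimator

$$\check r_i=\bar r_i+\sum_s\hat p_{i,s}(O_i)\,\bigl(r_i(s)-\bar r_i\bigr)\,\frac{q_{i,s}(\tilde O_i)}{K(\tilde O_i\mid O_i)}.$$

It stays unbiased after conditioning on everything the learner has seen.

**Theorem 3.1 (Conditional Double Robustness).** *Suppose that, for each pair, the propensity or the imputed outcomes are accurate. The imputed outcomes may be fitted on $\tilde O$. Then, given $\tilde O$, the variables $\check r_i$ are independent with means $r_i(S_i)$.*

### 3.3 Class-Free Reward Bound

Let $\check R(\pi)$ be $N^{-1}\sum_i\pi_i\check r_i$, clipped to $[-1,1]$.

**Theorem 3.2 (Class-Free Policy Reward Lower Bound).** *Under the conditions of Theorem 3.1, let $\hat\pi$ be any feasible policy computed from $\tilde O$ and independent randomness. With probability at least $1-\eta$,*

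$$R(\hat\pi)\ge\check R(\hat\pi)-24b\sqrt{\frac{\min\{1,\epsilon/\delta\}\log(1/\eta)}{\delta N}}.$$

*The same statement holds with $R$ and $\check R$ exchanged.*

The last sentence shows that the lower bound is also close to the true reward. The learner is unrestricted. For example, it may train the multi-task network of [12] on all $N$ masked records.

To measure the cost of masking, let $\pi^\circ$ maximize $\sum_i\pi_i\tilde r_i$ over $\Pi$, where

$$\tilde r_i=\frac{\hat r_i(\tilde O_i)-\frac\delta6\sum_o\hat r_i(o)}{1-\delta}.$$

At $\delta=0$ this is the learner $\pi^\dagger$.

**Theorem 3.3 (Cost of Masking).** *Under the conditions of Theorem 3.1, with fixed imputed outcomes,*

$$\max_{\pi\in\Pi}R(\pi)-\mathbb ER(\pi^\circ)\le\frac{b}{1-\delta}\sqrt{\frac{2\epsilon\log|\Pi|}{N}},$$

$$\mathbb E\bigl[\hat R(\pi^\dagger)-\hat R(\pi^\circ)\bigr]\le6b\sqrt{\frac{\delta\epsilon\log|\Pi|}{N}}+\frac{2b\log|\Pi|}{N}.$$

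Thus a small constant $\delta$ nearly preserves the regret guarantee of $\pi^\dagger$, while the penalty falls to the order required for one policy fixed in advance.

## 4 REWARD BOUND WITHOUT MASKING

We now let the learner read the original log, so that no randomness is left to condition on. A class-free bound still exists.

**Theorem 4.1 (Reward Bound for Every Learner).** *Suppose that all propensities are accurate or all imputed outcomes are accurate. For every map $\hat\pi$ from logs to feasible policies, there is a statistic $\theta(O)$ such that, for every population,*

$$\mathbb E\bigl(\theta(O)-R(\hat\pi(O))\bigr)^2\le25\,\epsilon\,(\kappa N)^{-1/6}.$$

*In particular, with probability at least $1-\eta$,*

$$R(\hat\pi(O))\ge\theta(O)-5\sqrt{\epsilon/\eta}\;(\kappa N)^{-1/12}.$$

At fixed confidence, this penalty is of smaller order than that of (2) whenever $\log|\Pi|\gg N^{5/6}$, and it vanishes for every class. The one-sided bound (2) actually fails with probability at most $\eta/2$. Taking the larger of (2) and our bound at level $\eta/2$ therefore gives a $(1-\eta)$ bound on $R(\pi^\dagger)$ that is never below (2).

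The proof views the records as vertices and the strata as edges. By Table 1 this graph is a tree. Auditing the true strata of a few pairs would determine the reward approximately. Working inward from the leaves, we show that such an audit adds little to what the log already says about a typical pair.

The statistic $\theta$ depends on the learner and solves a convex program of exponential size. We do not have an efficient version.

## 5 OPTIMALITY ANALYSIS

Throughout this section $e_i=1/2$ and $\epsilon=1$.

### 5.1 Effect of the Masking Rate

**Theorem 5.1 (Optimality of the Penalty).** *Let $800\le n\le N/4$ and $\delta\in[0,1]$. Mask the records independently by any kernel that changes each record with probability at most $\delta$. There are a class of at most $e^n$ policies and a learner $\hat\pi(\tilde O)$ in this class with the following property. For every estimator $\theta(O,\tilde O)$, some population satisfies*

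$$\mathbb P\Bigl(|\theta-R(\hat\pi)|\ge\tfrac1{40}\sqrt{n/N}\Bigr)\ge\frac{e^{-8\delta n}}{12000\sqrt n}.$$

For classes of size $M$, take $n=\min\{N/4,\ \log M,\ \log(1/\eta)/(16\delta)\}$. Suppose $n\ge800$ and $1/M\le\eta<1/(12000^2n)$. The probability above then exceeds $\eta$. The best of the trivial bound, the union bound behind (2), and Theorem 3.2 gives error $O(\sqrt{n/N})$. Hence the optimal half-width for arbitrary learners in this range has order

$$\min\Biggl\{1,\ \sqrt{\frac{\log M}{N}},\ \sqrt{\frac{\log(1/\eta)}{\delta N}}\Biggr\}.$$

Taking $\delta=0$ and $n=N/4$ shows that the mean squared error in Theorem 4.1 cannot be of smaller order than $N^{-1/2}$. So the parametric rate is impossible without masking. We do not know the exact exponent between $1/6$ and $1/2$.

### 5.2 Effect of a Sixth Stratum

Consider coupons with $c_i=1/2$. Add the stratum 0110, whose users collect the coupon but buy only when it is not offered. Give it reward $-3/2$. This is the mean of its CF-DR score, so the scores remain unbiased and (2) remains true.

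**Theorem 5.2 (Failure with Six Strata).** *Split the pairs into $d$ equal segments, and let $\Pi$ consist of the $2^d$ unions of segments. Let $\sqrt{d/N}\le\rho\le1/400$. Suppose a possibly randomized learner $\hat\pi\in\Pi$ has expected regret at most $\rho$ on every six-strata population. Then, for every estimator $\theta$, some such population satisfies*

$$\mathbb E|\theta-R(\hat\pi)|\ge\frac{d}{3000\,\rho N}.$$

With six strata, regret of order $\sqrt{\log|\Pi|/N}$ therefore forces estimation error of the same order, so Theorems 3.2 and 3.3 cannot both hold. For segments of large constant size, the error for $\pi^\dagger$ stays bounded away from zero, so Theorem 4.1 fails as well.

## 6 RELATED WORK

**Offline Policy Learning.** Our model and CF-DR estimator come from [12]. Guarantees for empirical welfare maximization depend on VC dimension [3, 10], and pessimistic bounds improve the dependence on overlap and variance [9, 15]. These results control all policies in a class. We know of no earlier bound for the finite-population reward whose error vanishes for arbitrary learners.

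**Inference After Selection.** Intervals for an empirical winner can condition on its selection [1] or adapt to its close competitors [16, 20]. Gupta et al. [8] debias in-sample performance under approximately Gaussian noise, with vanishing error for stable or weakly coupled problems. Selecting on randomized data and then conditioning is the idea of Tian and Taylor [18] and of data fission [11], which includes random flips of binary data. Section 3 follows that idea. Its new ingredient is a conditionally unbiased estimator, although the conditional treatment probability depends on the unknown stratum.

**Proof Techniques.** The audit in Theorem 4.1 is inspired by pinning lemmas [7, 13]. Those lemmas decorrelate a posterior after extra variables are revealed, whereas we must control the original posterior. We use the Cauchy–Schwarz argument that bounds the total influence of monotone functions [14]. Theorem 5.1 uses random coding. Theorem 5.2 combines the fingerprinting, or score attack, method [5, 6] with the classical non-identifiability of joint potential outcomes [2].

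## 7 CONCLUSION

In the five-strata model, a reward bound for a learned incentive policy need not depend on the policy class. Light masking gives an explicit bound of optimal order, and a slower bound holds without masking. One additional stratum rules out both. The best exponent without masking, and an efficient way to attain it, remain open.

## REFERENCES

[1] I. Andrews, T. Kitagawa, and A. McCloskey. 2024. Inference on winners. *Quarterly Journal of Economics* 139.

[2] P. Aronow, D. Green, and D. Lee. 2014. Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42.

[3] S. Athey and S. Wager. 2021. Policy learning with observational data. *Econometrica* 89.

[4] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[5] M. Bun, J. Ullman, and S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. In *STOC*.

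[6] T. Cai, Y. Wang, and L. Zhang. 2023. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[7] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová. 2018. Information-theoretic thresholds from the cavity method. *Advances in Mathematics* 333.

[8] V. Gupta, M. Huang, and P. Rusmevichientong. 2021. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438.

[9] Y. Jin, Z. Ren, Z. Yang, and Z. Wang. 2022. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

[10] T. Kitagawa and A. Tetenov. 2018. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

[11] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. 2025. Data fission: Splitting a single data point. *J. Amer. Statist. Assoc.* 120.

[12] H. Li, C. Zheng, P. Wu, K. Kuang, Y. Liu, and P. Cui. 2023. Who should be given incentives? Counterfactual optimal treatment regimes learning for recommendation. In *KDD*.

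[13] A. Montanari. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

[14] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[15] J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun. 2025. Improved offline contextual bandits with second-order bounds: Betting and freezing. In *COLT*.

[16] K. Shi and R. F. Barber. 2026. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

[17] M. Sion. 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8.

[18] X. Tian and J. Taylor. 2018. Selective inference with a randomized response. *Annals of Statistics* 46.

[19] S. Warner. 1965. Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60.

[20] T. Zrnic and W. Fithian. 2024. A flexible defense against the winner's curse. arXiv:2411.18569.

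## A PROOF

**Lemma A.1 (Hoeffding and Bernstein Bounds).** *Let each of $Z_1,\dots,Z_M$ be a sum of independent centered variables.*

*(a) If, in each sum, the terms lie in intervals whose squared lengths add up to at most $L$, then $\mathbb P(Z_j>\sqrt{L\log(1/\eta)/2})\le\eta$ and $\mathbb E\max_jZ_j\le\sqrt{L(\log M)/2}$.*

*(b) If all terms are at most $B$ in absolute value and $\operatorname{Var}Z_j\le v$, then $\mathbb E\max_jZ_j\le\sqrt{2v\log M}+B(\log M)/3$.*

*Proof.* See Chapter 2 of [4]. □

**Theorem 3.1 (Conditional Double Robustness).**

*Proof.* Condition on $\tilde O=y$, which fixes the imputed outcomes. The pairs $(O_i,\tilde O_i)$ are independent, so the $O_i$ and hence the $\check r_i$ are conditionally independent.

If the imputed outcomes of pair $i$ are accurate, then $\bar r_i=r_i(S_i)$ and $\hat p_{i,s}(O_i)=\mathbb I(S_i=s)$. Thus $\check r_i=r_i(S_i)$.

If its propensity is accurate, Bayes' rule gives

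$$\mathbb P(O_i=o\mid\tilde O=y)=\frac{\mathbb P(O_i=o)K(y_i\mid o)}{q_{i,S_i}(y_i)}.$$

The kernel cancels, leaving

$$\mathbb E[\check r_i-\bar r_i\mid\tilde O=y]=\sum_s\bigl(r_i(s)-\bar r_i\bigr)\frac{q_{i,s}(y_i)}{q_{i,S_i}(y_i)}\sum_o\mathbb P(O_i=o)\hat p_{i,s}(o).$$

By (1), the inner sum is $\mathbb I(S_i=s)$ for any values of the imputed outcomes. The right side is therefore $r_i(S_i)-\bar r_i$. □

**Theorem 3.2 (Class-Free Policy Reward Lower Bound).**

*Proof.* Condition on the learner's own randomness, and let $\Delta$ be the stated penalty. Clipping moves the estimate toward $R(\hat\pi)\in[-1,1]$. So the claim is trivial if $\Delta\ge2$, and otherwise it suffices to treat the unclipped estimate. Put $\xi_i=\check r_i-r_i(S_i)$, and note that

$$|\check r_i-\bar r_i|\le B_i:=\frac{2b}{K(\tilde O_i\mid O_i)}\le\frac{12b}{\delta}.$$

Suppose $\epsilon\le\delta$. Given $\tilde O$, the policy is fixed. By Theorem 3.1, Lemma A.1(a) applies to $\pm N^{-1}\sum_i\hat\pi_i\xi_i$ with $L=(24b/\delta)^2\epsilon/N$, which proves the claim.

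Suppose $\epsilon>\delta$. The variables $v_i=\mathbb E[B_i^2\mid\tilde O_i]$ are independent, and

$$\mathbb E[\xi_i^2\mid\tilde O]\le v_i,\qquad \mathbb Ev_i=4b^2\,\mathbb E\sum_y\frac1{K(y\mid O_i)}\le\frac{144b^2}{\delta}.$$

Also $|\xi_i|\le14b/\delta$. For $|\lambda|\le\delta/(14b)$, condition on $\tilde O$ and use $e^x\le1+x+x^2$ on $[-1,1]$. This gives

$$\mathbb E\exp\Bigl(\lambda\sum_i\hat\pi_i\xi_i\Bigr)\le\mathbb E\prod_i(1+\lambda^2v_i)\le\exp\bigl(144Nb^2\lambda^2/\delta\bigr).$$

The values $\lambda=\pm\Delta\delta/(288b^2)$ are admissible because $\Delta<2$. By Markov's inequality, each tail probability is at most $\exp(-N\delta\Delta^2/(576b^2))=\eta$. □

**Theorem 3.3 (Cost of Masking).**

*Proof.* We have $\mathbb E[\tilde r_i\mid O]=\hat r_i(O_i)$. Hence the $\tilde r_i$ are independent, have means $r_i(S_i)$, and lie in intervals of length $2b/(1-\delta)$. Let $\tilde R(\pi)=N^{-1}\sum_i\pi_i\tilde r_i$, and let $\pi^*$ maximize $R$. Then

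$$R(\pi^*)-R(\pi^\circ)\le(R-\tilde R)(\pi^*)+\max_{\pi\in\Pi}(\tilde R-R)(\pi).$$

The first term on the right has mean zero, and Lemma A.1(a) bounds the second.

For the second claim, condition on $O$ and replace $R,\pi^*$ by $\hat R,\pi^\dagger$. The differences $\tilde r_i-\hat r_i(O_i)$ are independent and centered, with absolute value at most $4b$ and variance at most $16b^2\delta$. Apply Lemma A.1(b) with $v=16b^2\delta\epsilon/N$ and $B=4b/N$. □

**Lemma A.2.** *If $f\in[0,1]$ has mean $\bar f$ and variance $v$, then $v/2\le\mathbb E[f\log(f/\bar f)]\le\sqrt v$. Terms with $f=0$ are read as zero.*

*Proof.* The left inequality holds because $(x\log x)''\ge1$ on $(0,1]$. For the right one, Jensen's inequality under the density $f/\bar f$ gives the bound $\bar f\log(1+v/\bar f^2)$. Now use $\log(1+x^2)\le x$ for $x\ge0$. □

**Theorem 4.1 (Reward Bound for Every Learner).**

*Proof.* Let $u=(\kappa N)^{1/6}$. If $u\le25$, take $\theta=0$. Otherwise, first assume accurate propensities, and write $R=R(\hat\pi(O))$ and $r_i=r_i(S_i)$.

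There are finitely many logs and populations. The risk of a $[-1,1]$-valued statistic, averaged over a prior on $S$, is continuous, convex in the statistic and linear in the prior. By the minimax theorem [17], the minimax risk equals the largest Bayes risk. We therefore bound $\mathbb E\operatorname{Var}(R\mid O)$ under an arbitrary prior, with $S$ independent of $T$.

*Step 1: An audit.* Draw $J=(J_1,\dots,J_k)$ uniformly from $\{1,\dots,N\}^k$, independently of $(S,T)$. Put $V=(J,S_J)$. The average $k^{-1}\sum_l\hat\pi_{J_l}r_{J_l}$ is a function of $(O,V)$ and estimates $R$ with mean squared error at most $\epsilon/k$. The law of total variance and Cauchy–Schwarz give

$$\mathbb E\operatorname{Var}(R\mid O)\le\frac\epsilon k+\epsilon Q,\qquad Q=\frac1N\sum_i\mathbb E\bigl(\mathbb E[r_i\mid O,V]-\mathbb E[r_i\mid O]\bigr)^2\le1.\tag{3}$$

Let $O^{i,t}$ be the log with record $i$ replaced by $o_t(S_i)$. Since $T_i$ is independent of $(S,J,T_{-i})$, conditioning $(S,V)$ on $O=z$ is the same as conditioning on $O^{i,t}=z$, where $t$ is the first digit of $z_i$. Define

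$$f_{i,s,t}=\mathbb P(S_i=s\mid O^{i,t},V),\qquad\bar f_{i,s,t}=\mathbb P(S_i=s\mid O^{i,t}),$$

$$H(s,t)=\frac1N\sum_i\mathbb E\Bigl[f_{i,s,t}\log\frac{f_{i,s,t}}{\bar f_{i,s,t}}\Bigr],\qquad D(s,t)^2=\frac1N\sum_i\mathbb E(f_{i,s,t}-\bar f_{i,s,t})^2.$$

Lemma A.2, applied given $O^{i,t}$, and Jensen's inequality yield

$$D(s,t)^2/2\le H(s,t)\le D(s,t).\tag{4}$$

*Step 2: Comparing the two records of a stratum.* Let $g(V,O)=-\log\mathbb P(S_J\mid J,O)\ge0$. Since $S_J$ has at most $5^k$ values, $\mathbb P(g>k\log5+x)\le e^{-x}$. Hence $\|g\|_2\le k\log5+\sqrt2\le3.1k$.

In $H(s,t)$, the leading factor $f_{i,s,t}$ can be replaced by $\mathbb I(S_i=s)$. On the event $S_i=s$, Bayes' rule gives

$$\frac{f_{i,s,t}}{\bar f_{i,s,t}}=\frac{\mathbb P(V\mid O_{-i},S_i=s)}{\mathbb P(V\mid O^{i,t})}.$$

The numerator does not depend on $t$. Therefore

$$\begin{aligned}H(s,1)-H(s,0)&=\frac1N\sum_i\mathbb E\Bigl[\mathbb I(S_i=s)\bigl(g(V,O^{i,1})-g(V,O^{i,0})\bigr)\Bigr]\\&=\mathbb E\Bigl[g(V,O)\cdot\frac1N\sum_i\mathbb I(S_i=s)\frac{T_i-e_i}{e_i(1-e_i)}\Bigr].\end{aligned}$$

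Given $S$, the last average has independent centered terms, so its second moment is at most $2/(\kappa N)$. By Cauchy–Schwarz,

$$|H(s,1)-H(s,0)|\le\gamma:=5k/\sqrt{\kappa N}.\tag{5}$$

*Step 3: Moving inward from the leaves.* For $s\in\{0000,0011,0100\}$, the treated record reveals whether $S_i=s$. Thus $H(s,1)=D(s,1)=0$, and (4) and (5) give $D(s,0)\le\sqrt{2\gamma}$.

Among the strata that share a record in arm $t$, the differences $f_{i,s,t}-\bar f_{i,s,t}$ sum to zero. For the records 000 and 001, the triangle inequality then gives

$$D(0101,0)\le2\sqrt{2\gamma},\qquad D(0111,0)\le\sqrt{2\gamma}.$$

For the record 111, using (4) and (5) again,

$$D(0101,1)^2=D(0111,1)^2\le2\bigl(D(0111,0)+\gamma\bigr)\le2\sqrt{2\gamma}+2\gamma.$$

Only the strata 0100, 0101 and 0111 can have nonzero reward. Consequently

$$Q\le\sum_{t=0}^1\bigl(D(0100,t)+D(0101,t)+D(0111,t)\bigr)^2\le40\gamma+8\sqrt{2\gamma}.$$

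This implies $Q\le16\sqrt\gamma$ when $\gamma\le1/100$. For larger $\gamma$, the same bound follows from $Q\le1$.

Choose $k=\lceil u/8\rceil\le u/6$. Then (3) is at most $\epsilon(8+16\sqrt{5/6})/u\le23\epsilon/u$.

*Step 4: Double robustness.* Construct the minimax statistic using $\hat e$, and modify it as follows. If the imputed outcomes are those of a population $\hat S$, and every record is compatible with $\hat S$, report the reward of $\hat\pi$ under $\hat S$. The error is then zero when the imputed outcomes are accurate.

Suppose instead that the propensities are accurate and that $\hat S$ differs from $S$ at $h$ pairs. The modification occurs with probability at most $(1-\kappa)^h$, and its squared error is at most $4\epsilon h/N$. It adds at most $2\epsilon/(\kappa N)\le2\epsilon/u$ to the risk. This proves the first claim, and Markov's inequality gives the second. □

**Theorem 5.1 (Optimality of the Penalty).**

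*Proof.* Put $\alpha=\sqrt{n/N}\le1/2$. Encode a Coupon Buyer by $x_i=1$ and a Never Buyer by $x_i=-1$. A record then reveals exactly $W_i=T_ix_i$.

For sign vectors $v^1,\dots,v^m$, let $\pi^j=(1+v^j)/2$. Under $P_0$ the $x_i$ are independent fair signs. Under $P_j$ they are independent with means $\alpha v_i^j$. With $\tilde W_i=\mathbb E_0[W_i\mid\tilde O_i]$, the likelihood ratios of $(O,\tilde O)$ and of $\tilde O$ against $P_0$ are

$$\Lambda_j=\prod_i(1+\alpha v_i^jW_i),\qquad\tilde\Lambda_j=\prod_i(1+\alpha v_i^j\tilde W_i).$$

The learner returns a policy maximizing $\tilde\Lambda_j$. Let $A_j$ be the event that $j$ is the unique maximizer and that $N_j:=\#\{i:T_i=0,\ v_i^j=1\}\ge N/5$.

*Step 1: Reduction to an overlap.* Condition on logs in $A_j$. The means of $R(\pi^j)$ under $P_0$ and $P_j$ differ by $\alpha N_j/(2N)\ge\alpha/10$, and both variances are at most $1/(4N)$. Any estimate is at least $\alpha/20$ from one of the two means. Under that law it errs by at least $\alpha/40$ with probability at least $1-400/n\ge1/2$, by Chebyshev's inequality.

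Let $p$ be the largest probability of such an error over all populations. Summing over logs $z$,

$$2p\ge\frac12\sum_j\sum_{z\in A_j}\min\Bigl\{P_0(z),\frac{P_j(z)}m\Bigr\}=\frac1{2m}\sum_j\mathbb E_j\Bigl[\mathbb I(A_j)\min\Bigl\{\frac m{\Lambda_j},1\Bigr\}\Bigr].\tag{6}$$

*Step 2: Choosing the class.* Draw the $v^j$ independently and uniformly, and work under $P_1$. Masking changes a record with probability at most $\delta$, so $\mathbb E_0(W_i-\tilde W_i)^2\le4\delta$. Given $v^1$,

$$\mathbb E_1\frac{\Lambda_1}{\tilde\Lambda_1}=\prod_i\Bigl(1+\mathbb E_0\frac{\alpha^2(W_i-\tilde W_i)^2}{1+\alpha v_i^1\tilde W_i}\Bigr)\le e^{8\delta n},\qquad\mathbb E_1\tilde\Lambda_1\le e^{n/2}.$$

Also, $\log\tilde\Lambda_1$ is a sum of independent terms bounded by $2\alpha$, so its variance is at most $4n$. The count $N_1$ is Binomial$(N,1/4)$. By Markov's and Chebyshev's inequalities, each of the following events has probability at least $0.9$:

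$$\Lambda_1\le10e^{8\delta n}\tilde\Lambda_1,\qquad\tilde\Lambda_1\le10e^{n/2},\qquad|\log\tilde\Lambda_1-\mathbb E\log\tilde\Lambda_1|\le7\sqrt n,\qquad N_1\ge N/5.$$

Let $I_1=[0,4)$ and $I_m=[2m,4m)$ for $m=2,4,8,\dots$. The third event confines $\tilde\Lambda_1$ to at most $21\sqrt n$ of these intervals. The four events do not depend on $m$. So we can choose $m\le5e^{n/2}\le e^n$ for which all four hold, together with $\tilde\Lambda_1\in I_m$, with probability at least $1/(35\sqrt n)$. On this event $m/\Lambda_1\ge e^{-8\delta n}/40$.

Given $v^1$ and the logs, every other $\tilde\Lambda_j$ has mean one. With conditional probability at least $1/2$, all of them are below $2m$, and then $A_1$ holds. By symmetry, the right side of (6) has mean at least $e^{-8\delta n}/(5600\sqrt n)$. It does not depend on the estimator, so some fixed choice of the $v^j$ proves the claim. □

**Theorem 5.2 (Failure with Six Strata).**

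*Proof.* Use only strata with $C(1)=1$, for which the reward is $Y(1)-\frac32Y(0)$. Let $\tau=40\rho\le1/10$ and $\vartheta\in[-\tau,\tau]^d$.

Under $P_\vartheta$, draw all potential outcomes independently. In segment $j$, give $Y(1)$ mean $p_1=\frac12+\frac32\vartheta_j$ and $Y(0)$ mean $p_0=\frac13-\vartheta_j$. A pair's reward then has mean $3\vartheta_j$ and variance at most one.

Under $Q_\vartheta$, the pairs remain independent, but the strata 0101 and 0110 each gain probability $1/15$, while 0111 and 0100 each lose $1/15$. All probabilities remain nonnegative and both marginals are unchanged. Hence $(O,\hat\pi,\theta)$ has the same law in the two models.

For the records 111, 110, 000 and 001, the difference $\mathbb E_Q[r_i\mid O_i]-\mathbb E_P[r_i\mid O_i]$ is $1/15$ times

$$\frac{3/2}{p_1},\qquad-\frac{3/2}{1-p_1},\qquad\frac1{1-p_0},\qquad-\frac1{p_0},$$

respectively. These are the derivatives in $\vartheta_j$ of the log-probabilities of the records. Writing $\hat\pi_j$ for the decision on segment $j$, we obtain

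$$\mathbb E_{Q_\vartheta}R(\hat\pi)-\mathbb E_{P_\vartheta}R(\hat\pi)=\frac1{15N}\sum_j\frac{\partial}{\partial\vartheta_j}\mathbb E_{P_\vartheta}\hat\pi_j.\tag{7}$$

Now draw the $\vartheta_j$ independently from the density $\phi(x)=\frac{15}{16\tau}(1-x^2/\tau^2)^2$ on $[-\tau,\tau]$. Let $w_j=|\hat\pi_j-\mathbb I(\vartheta_j>0)|\le1$.

The regret on a segment with realized mean reward $x$ is $\max\{x,0\}-\hat\pi_jx$, which is 1-Lipschitz in $x$. Replacing $x$ by $3\vartheta_j$ gives

$$\frac1d\sum_j\mathbb E\bigl[3|\vartheta_j|w_j\bigr]\le\rho+\sqrt{d/N}\le2\rho.$$

We have $\int\phi'(x)^2/(|x|\phi(x))\,dx=15/\tau^3$. Integration by parts and Cauchy–Schwarz therefore yield

$$\frac1d\sum_j\mathbb E\frac{\partial}{\partial\vartheta_j}\mathbb E_{P_\vartheta}\hat\pi_j=-\frac1d\sum_j\mathbb E\Bigl[\hat\pi_j\frac{\phi'(\vartheta_j)}{\phi(\vartheta_j)}\Bigr]\ge\phi(0)-\sqrt{\frac{2\rho}3\cdot\frac{15}{\tau^3}}=\frac7{16\tau}.$$

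By (7), the mean rewards in the two mixtures differ by at least $7d/(9600\rho N)$. The estimator has the same law in both. Its mean absolute error is therefore at least half this difference under one mixture, and hence on some fixed population. Since $7/19200>1/3000$, the claim follows. □
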